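# Pairwise maximum entropy models of sparsely active populations: the fit throughout the perturbative regime, and where the crossover lies

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise maximum entropy models are widely used to describe the joint activity of neurons. For $N$ neurons firing with mean probability $\delta$ per time bin, Roudi, Nirenberg and Latham found that the fraction $\Delta_N$ of the multi-information missed by such a model is of order $N\delta$. They placed the crossover out of this behavior at $N\approx1/\delta$. Here we ask whether their expansion survives when $N$ grows while $N\delta$ stays small. In general it does not. We prove a replacement whose error is uniform in $N$, for heterogeneous populations and for maximum entropy models of every order. It contains a second term, fixed by the rates and pairwise correlations, which can carry $\Delta_N$ from 0 to 1. For homogeneous, positively correlated populations we obtain the limiting value of $\Delta_N$ at all population sizes, and the crossover is logarithmic in $1/\delta$. For random correlations the crossover is logarithmic, a fractional power of $1/\delta$, or absent below $1/\delta$. We determine the power, and the limiting value of $\Delta_N$ beyond it.

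## 1 Introduction

A population of $N$ neurons can produce $2^N$ patterns of spikes and silence, far too many to sample. A popular remedy is to measure firing rates and pairwise correlations, and to use the distribution of largest entropy that reproduces them. For small groups of retinal cells this works very well [1, 2].

Roudi, Nirenberg and Latham [3] explained why such success is to be expected when spikes are rare. They showed that the fraction of the multi-information left unexplained is

$$
\Delta_N=\frac{g_{pair}}{g_{ind}}\,(N-2)\,\delta+O\big((N\delta)^2\big),\tag{1}
$$

where $g_{ind}$ and $g_{pair}$ depend on normalized correlations of order at most three. They concluded that the pairwise model is generically accurate in the *perturbative regime*, $N\delta\ll1$. Two further derivations were given in [4].

These derivations proceed order by order. They are correct when $N$ is fixed and $\delta\to0$, but they do not bound the remainder as $N$ grows, which is what is needed to locate a crossover. Here we find the formula that holds uniformly in $N$. It gives a necessary and sufficient condition for Eq. (1), and it gives $\Delta_N$ when the condition fails. Failure occurs in ordinary examples: for neurons that share a bounded random gain, one can have $N\delta\to0$ and $\Delta_N\to1$.

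## 2 Results

### 2.1 The problem of highly active patterns

Suppose that every neuron fires with probability $\delta$ and every pair with probability $g\delta^2$, where $g>1$. Perturbation theory sets all couplings to $\ln g$. A given pattern of $n$ spikes then has weight $\delta^ng^{n(n-1)/2}$ relative to silence.

This weight falls with $n$ at first, but it exceeds one when $n-1>2\ln(1/\delta)/\ln g$. In a population larger than that, the perturbative couplings would make total synchrony more likely than silence. The fitted model must use weaker couplings, and so it gives the wrong probability to patterns of two spikes. The resulting error is of order $(N\delta)^2$, comparable to that of the independent model.

The rest of this section makes this picture exact. All proofs are in Methods.

### 2.2 Distributions, models and goodness of fit

We identify a pattern with the set $A\subseteq V=\{1,\dots,N\}$ of neurons that fire, and write $p$ for the true distribution. Define

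$$
\mu_S=\sum_{A\supseteq S}p(A),\qquad m_i=\mu_{\{i\}}>0,\qquad m^S=\prod_{i\in S}m_i,\qquad g_S=\frac{\mu_S}{m^S}.
$$

Thus $g_{ij}=1+\rho_{ij}$, where $\rho_{ij}$ is the normalized correlation coefficient of [3]. We also put

$$
\delta=\frac1N\sum_im_i,\qquad \epsilon=N\delta,\qquad L=\ln\frac1\delta,\qquad \ell=\ln\frac1\epsilon .
$$

The model of order $k<N$, denoted $p_k$, is the distribution of largest entropy with the moments $\mu_S$, $|S|\le k$ [5]. We measure divergences in nats, and set $D_k=D_{KL}(p\|p_k)$ and $\Delta_N=D_2/D_1$.

Throughout, we assume that for some constant $B$,

$$
g_S\le e^{B|S|^2}\ \text{ for all }S,\qquad g_S\ge e^{-B}\ \text{ for }|S|\le k+1.\tag{2}
$$

For fixed $N$, this asks only that the normalized moments stay bounded, and that those of low order stay away from zero. It holds for every $N$ if, for instance, the neurons fire independently with probabilities $m_iX$, given a bounded gain $X\ge0$ of mean one.

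Unless stated otherwise, $\epsilon$ is below a threshold that depends only on $k$ and $B$. Constants $c,C>0$ and those in $O(\cdot)$ depend only on $k$, $B$ and quantities declared to be fixed. They never depend on $N$ or on the rates.

Finally, let

$$
d(x,y)=x\ln(x/y)-x+y\ge0,\qquad \phi(t)=t-1+e^{-t},
$$

so that $d(x,xe^{-t})=x\phi(t)$.

### 2.3 $\Delta_N$ throughout the perturbative regime

The perturbative couplings are $J_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\ln g_U$. In particular $J_\emptyset=J_i=0$ and $J_{ij}=\ln g_{ij}$. Lowering each coupling of order $k$ by an amount $t_S\ge0$ gives the weights

$$
W_t(A)=m^A\exp\Big[\sum_{S\subseteq A,\,|S|\le k}J_S-t(A)\Big],\qquad t(A)=\sum_{S\subseteq A,\,|S|=k}t_S.\tag{3}
$$

For $|A|\le k$ we have $W_0(A)=\mu_A$. For $k=2$ and larger $A$, $W_0$ is Kirkwood's superposition approximation [6]. Define

$$
T_k=\sum_{|A|=k+1}d\big(\mu_A,W_0(A)\big),\tag{4}
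$$

$$
R_k=\min_{t\ge0}\Big[\Lambda(t)+\sum_{|A|\ge k+2}W_t(A)\Big],\qquad \Lambda(t)=\sum_{|S|=k}\mu_S\,\phi(t_S).\tag{5}
$$

The ratio $T_2/T_1$ is the leading term of Eq. (1), with the model's normalized third moments at their leading-order values $g_{ij}g_{il}g_{jl}$. The new quantity is $R_k$. It is the value of a convex problem that balances the cost of lowering the couplings against the weight left on large patterns. It involves no moment of order above $k$.

**Theorem 1.** *For every $k\ge1$ we have $T_k=O(\epsilon^{k+1})$, $R_k=O(\epsilon^k)$, and*

$$
D_k=T_k+R_k+O\Big(\epsilon^{k+2}+\sqrt{\epsilon^{k+2}R_k}\Big).\tag{6}
$$

*In particular, take $k=2$, suppose that $T_1\ge c_0\epsilon^2$ for a fixed $c_0>0$, and put $\Gamma_N=R_2/T_1$. Then*

$$
\Delta_N=\frac{g_{pair}}{g_{ind}}\,(N-2)\,\delta+\Gamma_N+O\Big((N\delta)^2+N\delta\sqrt{\Gamma_N}\Big).\tag{7}
$$

The condition on $T_1$ says that $g_{ind}$ stays away from zero. By Eq. (7), **Eq. (1) holds if and only if $\Gamma_N=O((N\delta)^2)$.** This is always so when $N\le c\ell$ (Sec. 5.2), which includes the case of fixed $N$. The next three subsections evaluate the new term for larger populations.

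### 2.4 The new term as a distance to a polyhedron

Let $\mathcal P$ be the set of $t\ge0$ for which no pattern outweighs silence, meaning that $W_t(A)\le1$ for all $A$.

**Theorem 2.** *For $k\ge2$,*

$$
0\le R_k-\min_{t\in\mathcal P}\Lambda(t)\le C\epsilon^k\Big(\frac{\ln N}{\ell}+\ell^{-1/(k-1)}\Big).\tag{8}
$$

Consequently, whenever $\ln N=o(L)$, Eq. (7) becomes

$$
\Delta_N=\min_v\frac{\sum_{i<j}m_im_j\,d(g_{ij},v_{ij})}{\sum_{i<j}m_im_j\,d(g_{ij},1)}+o(1).
$$

The minimum is over $0<v_{ij}\le g_{ij}$ satisfying

$$
\sum_{\{i,j\}\subseteq A}\ln v_{ij}\le\sum_{i\in A}\ln\frac1{m_i}\qquad\text{for all }A.\tag{9}
$$

The lower bound in Eq. (8) is useful for larger $N$ as well. Suppose the rates are equal, and let $\bar J$ be the average of $\ln g_{ij}$ over pairs. Taking $A=V$ and applying Jensen's inequality to $\phi$ gives

$$
\Gamma_N\ge c\,\phi\Big(\Big[\bar J-\frac{2L}{N-1}\Big]_+\Big),\tag{10}
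$$

where $[x]_+=\max(x,0)$.

### 2.5 Homogeneous populations cross over at a logarithmic size

**Theorem 3.** *Let $k\ge2$ and $m_i=\delta$. Suppose that for $|S|\le k$ the number $g_S$ is fixed and depends only on $|S|$. Write $J$ and $\mu$ for the common values of $J_S$ and $\mu_S$ at $|S|=k$.*

*(a) If $J<0$, then $D_k=T_k+O(\epsilon^{k+2})$ throughout the perturbative regime.*

*(b) If $J>0$, put $N_*=(k!\,L/J)^{1/(k-1)}$. As $\epsilon\to0$, the expansion in (a) holds for $N\le(1-\gamma)N_*$, for any fixed $\gamma\in(0,1)$. Moreover, uniformly in $N$,*

$$
D_k=\binom Nk\mu\,\Big[\phi\Big(J\big[1-(N_*/N)^{k-1}\big]_+\Big)+o(1)\Big].\tag{11}
$$

*(c) Let $k=2$ and $g_{ij}=g>1$, so that $N_*=2\ln(1/\delta)/\ln g$. As $\delta\to0$,*

$$
\Delta_N=\frac{d\big(g,\;g^{\min(1,\,N_*/N)}\big)}{d(g,1)}+o(1),\tag{12}
$$

*uniformly over all $N\ge3$, with no restriction on $N\delta$.*

For example, let the common gain $X$ equal 0 or 2 with equal probability, so that $g=2$. The limit of $\Delta_N$ is 0 at $N=N_*$, about 0.28 at $2N_*$, and about 0.83 at $10N_*$. At all three sizes, Eq. (1) predicts a limit of zero.

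### 2.6 Random correlations can give a power law

When correlations have both signs, the dangerous patterns may be small groups of neurons that happen to be strongly correlated with one another.

Let $k=2$ and $m_i=\delta$. Let the $g_{ij}$ be independent copies of a fixed random variable $G$, not identically 1, with $|\ln G|\le B$. The higher moments may be chosen in any way consistent with Eq. (2). Such distributions always exist for small $\epsilon$: set $g_S=1$ for triples and $g_S=0$ for larger sets, and inclusion–exclusion gives $p(A)=\mu_A(1+O(\epsilon))\ge0$.

For $0<a\le1$ define

$$
\Phi(a)=\frac{\min\big\{\mathbb E\,d(G,u(G))\;:\;u>0,\ \mathbb E\,u(G)^a\le1\big\}}{\mathbb E\,d(G,1)}.\tag{13}
$$

The minimizing function solves $u+\lambda u^a=G$, where $\lambda\ge0$ is the smallest number for which the constraint holds.

**Theorem 4.** *Let $N\to\infty$ and $N\delta\to0$, and define $a$ by $N=\delta^{-a}$. If $a$ stays bounded away from zero, then*

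$$
\Delta_N-\Phi(a)\to0\quad\text{in probability.}
$$

*Furthermore, for any fixed $\gamma\in(0,1)$ and with no condition on $a$, the entries of the following table hold with probability tending to one. In the second row, $\theta\in(0,1)$ is the unique positive root of $\mathbb E\,G^\theta=1$.*

| Distribution of $G$ | Eq. (1) holds for | $\Delta_N\ge c>0$ for |
|---|---|---|
| $\mathbb E\ln G>0$ | $N\le(1-\gamma)\,2L/\mathbb E\ln G$ | $N\ge(1+\gamma)\,2L/\mathbb E\ln G$ |
| $\mathbb E\ln G<0$ and $\mathbb EG>1$ | $N\le\delta^{-\theta+\gamma}$ | $N\ge\delta^{-\theta-\gamma}$ |
| $\mathbb EG\le1$ | the whole perturbative regime | no $N$ in that regime |

For example, let $G=4$ with probability $1/3$, and $G=1/4$ otherwise. Then $\theta=1/2$, and the crossover is at $N=\delta^{-1/2+o(1)}$.

## 3 Can smaller time bins restore the fit?

At fixed $N$ and fixed normalized correlations they can, as observed in [3]. But the bins may have to be much smaller than the condition $\delta\ll1/N$ suggests. In a homogeneous population, $N\le N_*$ means

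$$
\delta\le(1+\rho)^{-N/2},
$$

so the required bin size falls exponentially with the number of neurons.

Higher-order models have the same difficulty. By Theorem 1, their error $D_k$ is always $O(\epsilon^k)$. However, when the coupling of order $k$ is positive, Theorem 3 shows that the extra factor of $\epsilon$ predicted by perturbation theory is lost at a size of order $L^{1/(k-1)}$. For small $\delta$, this size decreases as the order increases.

## 4 Discussion

The error of a pairwise model in the perturbative regime has two sources. The first, identified in [3], is the triplet structure of the data. The second is that the couplings suggested by the pairwise correlations may be incompatible with sparse firing. When the second dominates, $\Delta_N$ is set by rates and pairwise correlations alone. A poor fit then says nothing further about the higher moments, since every distribution with those rates and correlations that obeys Eq. (2) is fit equally poorly, to leading order.

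### 4.1 Relation to earlier work

The authors of [3] caution that their expansion needs well-behaved normalized correlations. Our results show that it is not enough for the data to meet this requirement. If the model meets it too, their expansion is indeed uniform in $N$ (end of Sec. 5.1). The maximum entropy model, however, need not do so.

It is known that pairwise models can develop a second, highly active mode. Homogeneous populations with $N\to\infty$ at a fixed firing rate were studied in [7, 8, 9]. In particular, Macke, Opper and Bethge [9] computed the two-peaked limit and its entropy, and the mixture that we use for large $N$ in Theorem 3(c) is modeled on it. Rostami, Porta Mana and Helias [10] found bimodality in models fit to cortical data. Limits of expansions in weak correlations are discussed in [11], and the quality of pairwise models for large cortical populations is measured in [12]. To our knowledge, the uniform formula, the crossover curves and the exponent $\theta$ have not appeared before.

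Three of our tools come from elsewhere. Equation (9) is a form of the stability condition for pair potentials [13]. The fractional moment bound in Sec. 5.4 is a classical device for random partition functions [14]. The truncated second moment in Sec. 5.5 follows the method used for detecting planted dense subgraphs [15].

### 4.2 Outlook

Our results are asymptotic, and the error bound in Theorem 2 decays only logarithmically. For weak correlations and moderate $\delta$, the size $N_*$ can exceed $1/\delta$, so the practical importance of the new term has to be assessed for each data set. Two problems remain open here: heterogeneous populations with $N\delta$ of order one or more, and correlations too large to satisfy Eq. (2), such as those produced by very precise synchrony.

## 5 Methods

### 5.1 The uniform expansion

Here we prove Theorem 1. We repeatedly use $\sum_{|A|=n}m^A\le\epsilon^n/n!$.

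By Eq. (2), the $J_S$ with $|S|\le k$ are bounded. For $|A|\le k+1$, both $\mu_A$ and $W_0(A)$ are within constant factors of $m^A$. Hence $T_k=O(\epsilon^{k+1})$.

A set of size $n\ge k$ has at most $2^k\binom nk$ subsets of size at most $k$. Setting every $t_S$ equal to a large constant therefore gives $W_t(A)\le m^A$ for $|A|\ge k$. Hence $R_k=O(\epsilon^k)$, and so

$$
\epsilon R_k=O\big(\sqrt{\epsilon^{k+2}R_k}\big).
$$

The minimum in Eq. (5) is attained, since $\phi(t)\to\infty$.

Any distribution $q$, with moments $\mu^q$, satisfies

$$
\mu^q_A-\sum_{j\notin A}\mu^q_{A\cup\{j\}}\le q(A)\le\mu^q_A.\tag{14}
$$

In particular, $p(A)=\mu_Ae^{O(\epsilon)}$ for $|A|\le k+1$.

By a *weight* we mean a function of the form $w(A)=\exp\sum_{S\subseteq A,\,|S|\le k}h_S$, not necessarily normalized. By Möbius inversion, its values on sets of size at most $k$ can be any positive numbers, and they determine it.

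The vectors $(\mathbf 1[S\subseteq A])_{1\le|S|\le k}$ with $|A|\le k$ affinely span their space, and these patterns all have positive probability. The moments of $p$ thus lie in the interior of the set of attainable moments. For interior moments, the maximum entropy distribution belongs to the corresponding exponential family and minimizes $D_{KL}(p\|\cdot)$ over it [16, Ch. 3]. Using $\ln Z\le Z-1$ for $Z=\sum_Aw(A)$, we obtain

$$
D_k=\sum_Ad\big(p(A),p_k(A)\big)=\min_{\text{weights }w}\ \sum_Ad\big(p(A),w(A)\big).\tag{15}
$$

**Lemma 1.** *Let $t\ge0$, and let $w$ be a weight with $w(A)=W_t(A)e^{O(\epsilon)}$ for $|A|\le k$. Then*

$$
\Big|\ln\frac{w(A)}{W_t(A)}\Big|\le C_1\epsilon\binom{|A|}k\qquad\text{for }|A|\ge k,\tag{16}
$$

*and, with $\Lambda=\Lambda(t)$,*

$$
\sum_{|A|\ge k}d\big(p(A),w(A)\big)=T_k+\Lambda+\sum_{|A|\ge k+2}w(A)+O\Big(\epsilon^{k+2}+\epsilon\Lambda+\sqrt{\epsilon^{k+2}\Lambda}\Big).\tag{17}
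$$

*The constants depend on the one in the hypothesis, but not on $t$.*

*Proof.* By Möbius inversion, all coefficients of $\ln(w/W_t)$ are $O(\epsilon)$. Counting subsets as above gives Eq. (16).

Put $\|t\|=\sum_{|S|=k}\mu_St_S$. We split the sum in Eq. (17) into three parts.

*Patterns with $k$ spikes.* We have $\phi(x)\le x$ for $x\ge0$, and $|\phi'(x)|\le2|x|$ for $x\ge-1$. Therefore

$$
d\big(p(S),w(S)\big)=\mu_Se^{O(\epsilon)}\phi\big(t_S+O(\epsilon)\big)=\mu_S\big[\phi(t_S)+O(\epsilon t_S+\epsilon^2)\big].
$$

These terms sum to $\Lambda+O(\epsilon\|t\|+\epsilon^{k+2})$.

*Patterns with $k+1$ spikes.* Here $p(A)=\mu_Ae^{O(\epsilon)}$ and $w(A)=W_0(A)e^{-t(A)+O(\epsilon)}$. Since $1-e^{-x}\le x$,

$$
d\big(p(A),w(A)\big)=d\big(\mu_A,W_0(A)\big)+O\big(m^A(\epsilon+t(A))\big).
$$

Also $\sum_{|A|=k+1}m^At(A)\le\epsilon\sum_Sm^St_S$. These terms therefore sum to $T_k+O(\epsilon\|t\|+\epsilon^{k+2})$.

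*Larger patterns.* By Eqs. (3) and (16),

$$
d\big(p(A),w(A)\big)-w(A)=p(A)\ln\frac{p(A)}{m^A}+p(A)\big[t(A)+O(|A|^k)\big].
$$

The first term on the right is at least $-m^A$, because $d\ge0$. It is at most $B|A|^2p(A)$, by Eq. (2). Furthermore,

$$
\sum_{|A|\ge k+2}p(A)|A|^{k+2}\le C\sum_Ap(A)\binom{|A|}{k+2}=C\sum_{|S|=k+2}\mu_S=O(\epsilon^{k+2}),
$$

$$
\sum_{|A|>k}p(A)\,t(A)=\sum_{|S|=k}t_S\big(\mu_S-p(S)\big)=O(\epsilon\|t\|).
$$

So these patterns contribute $\sum_{|A|\ge k+2}w(A)+O(\epsilon\|t\|+\epsilon^{k+2})$.

Finally, $x\le C(\phi(x)+\sqrt{\phi(x)})$ for $x\ge0$. The Cauchy–Schwarz inequality then gives $\|t\|\le C(\Lambda+\sqrt{\epsilon^k\Lambda})$, and Eq. (17) follows. ∎

**The upper bound in Eq. (6).** Let $t$ attain the minimum in Eq. (5). Let $w'$ be the weight equal to $p$ on sets of size less than $k$, and to $W_t$ on sets of size $k$. Take $C_1$ from Eq. (16) applied to $w'$, and put

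$$
w(A)=w'(A)\exp\Big[-C_1\epsilon\binom{|A|}k\Big].
$$

Then $w=p$ for $|A|<k$, and $w\le W_t$ for $|A|\ge k$. Apply Eqs. (15) and (17) to $w$. Since $\Lambda(t)\le R_k$, the upper bound follows.

**The lower bound in Eq. (6).** The model $p_k$ shares the moments of $p$ up to order $k$. By Eq. (14), $p_k(A)=\mu_Ae^{O(\epsilon)}$ for $|A|<k$, and $p_k(S)=\mu_Se^{-s_S}$ with $s_S\ge0$ for $|S|=k$.

Apply Eq. (16) to $p_k$ and $s$, and put $t_S=s_S+C_1\epsilon$. Then $p_k\ge W_t$ for $|A|\ge k$. Let $F$ be the value of the bracket in Eq. (5) at this $t$. Drop the nonnegative terms with $|A|<k$ from Eq. (15), and apply Eq. (17) to $p_k$ and $t$. This gives

$$
D_k\ge T_k+F-C\Big(\epsilon^{k+2}+\epsilon F+\sqrt{\epsilon^{k+2}F}\Big).
$$

Write $F=R_k+x$ with $x\ge0$, and use $\sqrt F\le\sqrt{R_k}+\sqrt x$. When $C\epsilon\le1/2$, the terms containing $x$ add up to at least

$$
x/2-C\sqrt{\epsilon^{k+2}x}\ge-C^2\epsilon^{k+2}/2.
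$$

This proves Eq. (6).

**The ratio.** For $k=1$ we have $W_0(A)=m^A$, so $R_1=O(\epsilon^3)$. Hence $D_1=T_1+O(\epsilon^3)=T_1(1+O(\epsilon))$. Divide Eq. (6) for $k=2$ by this expression. Since $T_2/T_1=O(\epsilon)$ and $\Gamma_N=O(1)$, we obtain Eq. (7). ∎

**Other moment-matching models.** Suppose that $q$ shares the moments of $p$ up to order $k$, obeys Eq. (2), and has $q(A)\ge m^Ae^{-B|A|^2}$ for $|A|\ge k+2$. The Bonferroni inequalities give $p(A)-q(A)=O(m^A\epsilon^{k+1-|A|})$ for $|A|\le k$. Since $d(x,y)\le(x-y)^2/y$, these patterns contribute $O(\epsilon^{k+2})$ to the divergence. Treating the remaining patterns as in Lemma 1, with $t=0$, gives

$$
D_{KL}(p\|q)=\sum_{|A|=k+1}d(\mu_A,\mu_A^q)+O(\epsilon^{k+2}),
$$

as stated in Sec. 4.1.

### 5.2 The total weight of large patterns

Let $k\ge2$, and put $Z_n(t)=\sum_{|A|=n}W_t(A)$. For some $C_2\ge1$ and all $t\ge0$,

$$
Z_n(t)\le\epsilon^ne^{C_2n^k}.\tag{18}
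$$

Let $n_0=(\ell/2C_2)^{1/(k-1)}$, so that $k+2\le n_0\le\ell$ for small $\epsilon$. For $n\le n_0$, Eq. (18) gives $Z_n(t)\le\epsilon^{n/2}$.

**Lemma 2.** *(i) Fix $\gamma>0$. The sum of $Z_n(t)$ over those $n\ge k+2$ for which $Z_n(t)\le\epsilon^{\gamma n}$ is $O(\epsilon^{k+2})$.*

*(ii) If $\eta\ge0$ and $\ln Z_n(t)\le\eta\binom nk$ for all $n>n_0$, then*

$$
R_k\le\Lambda(t)+O\big((\eta+1/n_0)\,\epsilon^k\big).
$$

*Proof.* In (i), the terms with $n\ge(k+2)/\gamma$ are bounded by a geometric series with sum $O(\epsilon^{k+2})$. There are boundedly many others, and Eq. (18) applies to each.

For (ii), put $t'_S=t_S+\eta+C_3/n_0$. For $n>n_0$ we have

$$
\binom nk\ge k^{-k}\,n\,n_0^{k-1}\ge c\,n\ell.
$$

A large enough $C_3$ therefore gives $Z_n(t')\le\epsilon^{(k+2)n/n_0}$. Since $n_0\le\ell$, these terms sum to $O(\epsilon^{k+2})$. Part (i) covers $k+2\le n\le n_0$. Finally, $\phi'\le1$ implies $\Lambda(t')\le\Lambda(t)+O((\eta+1/n_0)\epsilon^k)$. ∎

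Part (i), with $t=0$, shows that $R_k=O(\epsilon^{k+2})$ whenever $N\le n_0$.

**Proof of Theorem 2.** The minimizer in Eq. (5) has $W_t(A)\le R_k<1$ for $|A|\ge k+2$. For smaller sets, $W_t(A)\le W_0(A)\le1$. It therefore lies in $\mathcal P$, which gives the first inequality.

Conversely, every $t\in\mathcal P$ has $Z_n(t)\le N^n$. Lemma 2(ii) then applies with $\eta=C\ln N/\ell$. ∎

### 5.3 Homogeneous populations

Here we prove Theorem 3. For $|A|=n$,

$$
\ln W_t(A)=-nL+J\binom nk-t(A)+O(n^{k-1}).\tag{19}
$$

**Part (a).** If $J<0$, then $W_0(A)\le C\delta^n$. Hence $R_k=O(\epsilon^{k+2})$, and Theorem 1 applies.

**Part (b).** Suppose first that $N\le(1-\gamma)N_*$. Then $J\binom nk\le(1-\gamma)nL$, while $n^{k-1}$ and $n\ln N$ are both $o(nL)$. Hence $Z_n(0)\le\delta^{\gamma n/2}\le\epsilon^{\gamma n/2}$, and Lemma 2(i) gives $R_k=O(\epsilon^{k+2})$.

For general $N$, put $\tau=J[1-(N_*/N)^{k-1}]_+$. If $N>N_*$ and $t\in\mathcal P$, Eq. (19) at $A=V$ shows that the average of the $t_S$ is at least $\tau-O(1/N_*)$. Theorem 2 and Jensen's inequality give

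$$
R_k\ge\binom Nk\mu\,[\phi(\tau)-o(1)].
$$

For $N\le N_*$ this bound is trivial.

For the reverse inequality, set every $t_S=\tau$. Since $J-\tau\le J(N_*/N)^{k-1}$, we have $(J-\tau)\binom nk\le nL$ for $n\le N$. Using also $N\delta\le1$, we find

$$
\ln Z_n(t)\le\min\Big\{n\ln N,\ J(N_*/N)^{k-1}\binom nk\Big\}+O(n^{k-1}).
$$

Use the first entry if $N\le L^2$, and the second otherwise. In either case Lemma 2(ii) applies with $\eta=o(1)$. Since $D_k=R_k+O(\epsilon^{k+1})$ and $\binom Nk\mu\ge c\epsilon^k$, Eq. (11) follows.

**Part (c).** For $N\le L^2$, divide Eq. (11) by $D_1=\binom N2\delta^2[d(g,1)+o(1)]$. It remains to show that $\Delta_N\to1$ uniformly for $N>L^2$.

Let $q$ be the following mixture. With probability $\pi$ all neurons fire, and otherwise they fire independently with probability $\delta'$, where

$$
\frac\pi{1-\pi}=\frac{(g-1)\delta^2}{(1-\delta)^2},\qquad \delta'=\frac{\delta-\pi}{1-\pi}.
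$$

This distribution has the same first and second moments as $p$. Writing $H$ for entropy and using $D_k=H(p_k)-H(p)$, we get

$$
0\le D_1-D_2\le H(p_1)-H(q)=D_{KL}(q\|p_1)\le\pi NL+\frac{N(\delta-\delta')^2}{\delta(1-\delta)}=O(N\delta^2L).
$$

The last inequality uses convexity of the divergence and its bound by $\chi^2$.

On the other hand, entropy is subadditive, so $D_1$ is at least the sum of the multi-informations of disjoint blocks of neurons. Take blocks of size $M=\lfloor L^2\rfloor$. By Theorem 1, each contributes at least $cM^2\delta^2$. Thus $D_1\ge cN\delta^2L^2$, and $1-\Delta_N=O(1/L)$. ∎

### 5.4 Random correlations

Here we prove Theorem 4. We write $\sigma$ for a pair of neurons, and $\langle\cdot\rangle$ for the average over all pairs. "With high probability" means with probability tending to one. By Chebyshev's inequality, pair averages of uniformly bounded functions of $g_\sigma$ differ from their expectations by $o(1)$ with high probability. In particular,

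$$
T_1=\binom N2\delta^2\,[\mathbb E\,d(G,1)+o(1)],
$$

so Eq. (7) applies.

**The minimizer.** Suppose $a\ge a_0$ for a fixed $a_0>0$. The root $u(g)\in(0,g]$ of $u+\lambda u^a=g$ decreases continuously to zero as $\lambda$ grows. Take $\lambda=0$ if $\mathbb EG^a\le1$. Otherwise choose $\lambda$ so that $\mathbb Eu^a=1$, in which case $\lambda=\mathbb E(G-u)\le e^B$. In both cases $|\ln u|$ is bounded in terms of $a_0$ and $B$.

The function $d(g,v)$ is convex in $\ln v$, with derivative $v-g$. Hence

$$
d(g,v)\ge d(g,u)-\lambda u^a\ln(v/u)\qquad\text{for all }v>0.\tag{20}
$$

Since $u^a\ln(v/u)\le(v^a-u^a)/a$, the function $u$ attains the minimum in Eq. (13). It follows that $\Phi(a)>0$ exactly when $\mathbb EG^a>1$. Also, $\Phi$ is nondecreasing, because by Jensen's inequality the constraint tightens as $a$ grows.

**A fractional moment.** Let $t_\sigma=\ln[g_\sigma/v(g_\sigma)]$ for a function $0<v(g)\le g$. For $0<b\le1$, the inequality $(\sum x_i)^b\le\sum x_i^b$ and independence give

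$$
\mathbb E\,Z_n(t)^b\le\frac{(N\delta^b)^n}{n!}\,\big(\mathbb E\,v(G)^b\big)^{\binom n2}.\tag{21}
$$

**The upper bound on $R_2$.** Take $v=u$ and $b=a$. Since $N\delta^a=1$, the right side of Eq. (21) is at most $1/n!$. By Markov's inequality, with high probability $Z_n(t)\le1$ for all $n>n_0$. Lemma 2(ii) gives

$$
R_2\le\binom N2\delta^2\,[\mathbb E\,d(G,u)+o(1)].
$$

**The lower bound on $R_2$.** We may assume $\lambda>0$. The difficulty is that each optimal $t_\sigma$ can depend on the whole array of correlations. We handle this by averaging the constraints (9) over patterns that cover the pairs evenly. The following lemma, proved in Sec. 5.5, supplies them.

**Lemma 3.** *Fix $K>0$ and $\eta\in(0,1)$. Let the $\omega_\sigma$ be independent, with a common distribution that may depend on $N$. Suppose $\mathbb E\omega=1$ and $|\ln\omega|\le K$, and put*

$$
I=\mathbb E[\omega\ln\omega],\qquad n=\Big\lfloor\frac{2\ln N}{I+3\eta}\Big\rfloor.
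$$

*With high probability there is a probability distribution $\nu$ on patterns of size $n$ such that, simultaneously for all pairs $\sigma$,*

$$
\nu\{A:A\supseteq\sigma\}\le(1+o(1))\,\omega_\sigma\binom n2\Big/\binom N2.
$$

Apply the lemma with $\omega_\sigma=u(g_\sigma)^a$. Take any $t\in\mathcal P$, and put $v_\sigma=g_\sigma e^{-t_\sigma}$. By Eq. (9), every pattern of size $n$ satisfies

$$
\sum_{\sigma\subseteq A}(B-\ln v_\sigma)\ge B\binom n2-nL.
$$

Each summand is nonnegative, so averaging over $\nu$ gives

$$
(1+o(1))\,\big\langle\omega\,(B-\ln v)\big\rangle\ge B-\frac{2L}{n-1}.
$$

Now $\langle\omega\rangle=1+o(1)$, and $2L/(n-1)=(I+3\eta)/a+o(1)$ is bounded. Also $\langle\omega\ln u\rangle=I/a+o(1)$. Therefore

$$
\big\langle\omega\ln(v/u)\big\rangle\le3\eta/a+o(1),
$$

uniformly over $t\in\mathcal P$. Averaging Eq. (20) over pairs and using Theorem 2, we obtain

$$
R_2\ge\min_{t\in\mathcal P}\Lambda(t)\ge\binom N2\delta^2\,\big[\mathbb E\,d(G,u)-3\lambda\eta/a-o(1)\big].
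$$

Since $\eta$ is arbitrary, $\Gamma_N-\Phi(a)\to0$ in probability. By Eq. (7), the same holds for $\Delta_N$.

**The table.** The function $b\mapsto\ln\mathbb EG^b$ is convex, vanishes at zero, and has slope $\mathbb E\ln G$ there. This gives the existence and uniqueness of $\theta$.

In the right column, the first entry follows from Eq. (10). The second follows from $\Phi(a)\ge\Phi(\theta+\gamma)>0$. The third follows from the middle column.

For the middle column, use Eq. (21) with $v(g)=g$. Take $b=1$ in the third row and $b=\theta$ in the second. In the first row, fix $b>0$ so small that $\ln\mathbb EG^b\le(1+\gamma)\,b\,\mathbb E\ln G$. The right side of Eq. (21) is then at most $(N\delta^{b\gamma^2})^n$, with $N=O(L)$.

In all three cases, $\mathbb EZ_n(0)^b\le\epsilon^{2\gamma'n}$ for some fixed $\gamma'>0$. By Markov's inequality and a union bound, with high probability $Z_n(0)\le\epsilon^{\gamma'n}$ for all $n\ge4$. Lemma 2(i) gives $R_2=O(\epsilon^4)$, and hence Eq. (1). ∎

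### 5.5 Covering the pairs evenly

Here we prove Lemma 3. Constants may depend on $K$ and $\eta$. Since $0\le I\le K$, the size $n$ is of order $\ln N$. Put $\kappa=\eta/(I+3\eta)$. This is bounded away from zero, and

$$
(1-\kappa)\ln N\ge(I+2\eta)\,n/2.
$$

Fix a pair $\sigma$. For $U\supseteq\sigma$, let $y_U$ be the product of $\omega_{\sigma'}$ over the pairs $\sigma'\subseteq U$ other than $\sigma$. If $|U|=s$, there are $(s-2)(s+1)/2$ factors. Let $Y_\sigma$ be the average of $y_A$ over the patterns $A\supseteq\sigma$ of size $n$. It has mean one and is independent of $\omega_\sigma$.

Call such a pattern *regular* if

$$
y_U\le N^{(1-\kappa)(|U|-2)}\qquad\text{whenever }\sigma\subseteq U\subseteq A.
$$

Let $Y'_\sigma$ be the same average with the irregular terms set to zero.

**First moment.** Under the tilted measure $y_A\,d\mathbb P$, the logarithms of the factors of $y_A$ are independent, lie in $[-K,K]$, and have mean $I$.

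A set $U$ with $K(s+1)/2\le(1-\kappa)\ln N$ cannot violate regularity. Any other $U$ has $s\ge c\ln N$. For it to violate regularity, the average logarithm of its factors must exceed

$$
\frac{2(1-\kappa)\ln N}{s+1}\ge(I+2\eta)\frac n{n+1}\ge I+\eta,
$$

for large $N$. By Hoeffding's inequality, this has tilted probability at most $e^{-c(\ln N)^2}$. There are at most $2^n=N^{O(1)}$ choices of $U$. So, with a smaller $c$,

$$
\mathbb E(Y_\sigma-Y'_\sigma)\le e^{-c(\ln N)^2}.
$$

**Second moment.** Let $A$ and $A'$ contain $\sigma$, and suppose that $U=A\cap A'$ has $j+2$ elements. When $A'$ is regular,

$$
y_Ay_{A'}\le N^{(1-\kappa)j}\,y_A\,(y_{A'}/y_U).
$$

The factors in $y_A(y_{A'}/y_U)$ belong to distinct pairs, so this product has mean one. If $A$ and $A'$ are chosen independently and uniformly, they share $j$ neurons outside $\sigma$ with probability at most $(n^2/N)^j$. Hence

$$
\mathbb E(Y'_\sigma)^2\le1+\sum_{j\ge1}(n^2N^{-\kappa})^j=1+O(n^2N^{-\kappa}).
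$$

Together, the two estimates give $\mathbb E|Y_\sigma-1|\le\beta^2$ for large $N$, where $\beta=N^{-\kappa/6}$.

**Construction of $\nu$.** Give each pattern of size $n$ the mass $x_A=\binom Nn^{-1}\prod_{\sigma\subseteq A}\omega_\sigma$. Then

$$
\sum_{A\supseteq\sigma}x_A=\omega_\sigma Y_\sigma\binom n2\Big/\binom N2.\tag{22}
$$

Summing over $\sigma$ shows that the total mass is $\langle\omega Y\rangle$, which tends to one in probability.

Call $\sigma$ *overloaded* if $Y_\sigma>1+\beta$. By Markov's inequality, this has probability at most $\beta$. Hence $\mathbb E[Y_\sigma;\ Y_\sigma>1+\beta]\le\beta+\beta^2$. By Eq. (22), the patterns that contain an overloaded pair have expected total mass at most $2\beta\binom n2$, which tends to zero.

Delete these patterns and normalize the remaining mass to obtain $\nu$. Overloaded pairs now receive no mass, and Eq. (22) gives the required bound for all other pairs. ∎
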